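# DECENTRALIZED CONVEX CONSENSUS OPTIMIZATION WITH SQUARE-ROOT LATENCY AT THE BIT COST OF CUTTING PLANES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed undirected network of $L$ agents, with diameter $D$ and links that carry $b$ bits per round, minimizes a sum of private convex functions over a ball in $\mathbb R^N$. Cutting-plane methods reach relative accuracy $\varepsilon$ with $\tilde O(N^2\log(1/\varepsilon))$ bits per link, whatever the conditioning, but they cross the network about $N$ times per digit of accuracy. This paper shows that the same number of bits suffices with about $\sqrt N$ crossings per digit. We give a randomized method that takes $\tilde O((D\sqrt N+N^2/b)\log(1/\varepsilon))$ rounds and polynomially many local oracle calls, without smoothness or strong convexity. Here $\tilde O$ hides powers of $\log(NL\log(1/\varepsilon))$. With one vector per link per round, as in the alternating direction method of multipliers (ADMM), the cost per digit drops from $DN$ to $D\sqrt N+N$ rounds. When $\varepsilon\le N^{-16}$ and both $L$ and $\log(1/\varepsilon)$ are polynomial in $N$, the first term is necessary, up to logarithms, for every method with polynomially many oracle calls.

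***Index Terms***— Network consensus optimization, communication complexity, limited bandwidth, Gaussian smoothing

## 1. INTRODUCTION

A networked optimization algorithm pays for the distance that information must travel and for the amount that must pass through a link. These two costs often pull in opposite directions. Methods that exchange single vectors need many exchanges on ill-conditioned problems, while methods that exchange richer local models congest the links.

We study both costs for the *decentralized consensus optimization* problem

$$\min_{x\in\mathbb B}\ f(x)=\sum_{i=1}^L f_i(x),\tag{1}$$

where $\mathbb B$ is the unit ball of $\mathbb R^N$ and only agent $i$ has access to the convex function $f_i$. Shi, Ling, Yuan, Wu and Yin [1] asked how fast the decentralized ADMM converges and which factors set its speed. For smooth, strongly convex local functions they obtained a linear rate that depends on the graph, the condition number $\kappa_f$ and a penalty parameter. That guarantee disappears as $\kappa_f\to\infty$. We ask what can be guaranteed with messages of the same size when nothing is assumed about conditioning.

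### 1.1. Our Contributions

The main result, Theorem 1, is that latency can be reduced quadratically in $N$ at only a polylogarithmic cost in traffic. The table gives the cost per digit of accuracy, up to logarithms.

| | Bits per link | Rounds with $b$ bits | Rounds with one vector |
|---|---|---|---|
| Cutting planes [5, 6] on a spanning tree | $N^2$ | $DN+N^2/b$ | $DN$ |
| Theorem 1 | $N^2$ | $D\sqrt N+N^2/b$ | $D\sqrt N+N$ |

The method adapts an $N\times N$ metric about $\sqrt N$ times per digit. Transmitting these updates would take $N^{5/2}$ numbers, so each one is replaced by $\tilde O(\sqrt N)$ random rank-one terms. The resulting error can be polynomially larger than the update itself. The central step, Lemma 4, shows that a Gaussian-smoothed convex function hardly notices it.

Theorem 2 complements this with a lower bound for unlimited messages. In the regime stated in the abstract, one vector per round is therefore as good as unlimited bandwidth, up to logarithms, on every network with $D\ge\sqrt N$. We do not prove that the term $N^2/b$ is necessary.

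### 1.2. Related Work

Scaman et al. obtain rates proportional to $\sqrt{\kappa_f}\log(1/\varepsilon)$ for smooth, strongly convex problems [2] and to $1/\varepsilon$ for nonsmooth ones [3]. The matching lower bounds [2, 3, 4] take the dimension to be large and restrict how iterates are formed.

Tsitsiklis and Luo [5] introduced the bit complexity of convex optimization. Vempala, Wang and Woodruff [6] attain $\tilde O(N^2\log(1/\varepsilon))$ bits per agent through sequential cuts. Ghadiri et al. [7] improve bit counts for regression, linear programs and functions with small supports. Parallel methods based on Gaussian smoothing [8, 9, 10] use $\tilde O(N^{1/3}\varepsilon^{-2/3})$ batches of queries, which is no better than cutting planes once $\varepsilon\le1/N$.

Several ingredients are borrowed. Stability of the smoothed Hessian under translation is shown in [10]. Joint convexity in the mean and a covariance factor is familiar from variational inference [11]. The exponential potential comes from robust interior-point methods [12], rank-one dilations go back to Shor [13], and our truncation is related to Renegar's radial transformation [14]. The lower bound combines the wall of [9], the alternating chain of [4] and repetition across scales as in [15].

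## 2. DECENTRALIZED CONSENSUS OPTIMIZATION

**Assumption 1.** The network is fixed, connected and undirected, with diameter $D\ge1$ and a designated root. In each synchronous round, the agents compute locally and then send $b\ge1$ bits over each link in each direction. Local computation is not charged. The agents know $N$, $L$ and $\varepsilon$.

**Assumption 2.** Each $f_i:\mathbb R^N\to\mathbb R$ is convex, and $\max_{\mathbb B}f-\min_{\mathbb B}f\le1$.

**Assumption 3.** Agent $i$ has an oracle that returns the value and the least-norm subgradient of $f_i$.

Any known radius and any known bound on the variation of $f$ reduce to Assumption 2 by scaling.

**Notation.** Let $n=\max\{n_0,NL\lceil\log(1/\varepsilon)\rceil\}$ and $\ell=\log n$. "Polynomial" means $n^{O(1)}$, and "with high probability" means with probability $1-O(n^{-10})$. The parameters are

$$\eta=\ell^{-c_0},\qquad r=\lceil\sqrt N\eta^{-6}\rceil,\qquad\theta=\eta^2/\sqrt N,\qquad p=10\log(6N).$$

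We write $x\lesssim y$ or $x=O^*(y)$ if $|x|\le\ell^Cy$ for an absolute constant $C$ **independent of $c_0$**. The constant $c_0$ is chosen large, and then $n_0$. We use $|\cdot|$ for Euclidean length, $\|\cdot\|_q$ for Schatten norms, and $\|\cdot\|_2$ also for the Frobenius norm of a tensor. Brackets denote contraction, and $g\sim\mathcal N(0,I_N)$.

**Aggregation.** A breadth-first tree is built by flooding. In an *aggregation*, the root broadcasts at most $s$ numbers and collects at most $s$ sums over the agents. All broadcast numbers and totals that we need are polynomially bounded and are required only to inverse-polynomial accuracy. Summands are rounded to a common grid and added modulo $2^{O(\ell)}$, so large summands that cancel do no harm. By pipelining, least significant bit first, an aggregation takes $O(D+s\ell/b)$ rounds.

**Reformulation.** The method runs in epochs $j=0,1,\dots$. Epoch $j$ starts with a commonly known invertible affine map $\mathcal A$. Let $\iota_{\mathbb B}$ be zero on $\mathbb B$ and infinite elsewhere. Put $\psi_i=2^j(f_i+\iota_{\mathbb B})\circ\mathcal A$, $\psi=\sum_i\psi_i$ and $\psi^*=\min\psi$. We maintain

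$$\psi\le\psi^*+1\text{ on }\mathbb B,\qquad\psi\text{ has a minimizer }x^*\text{ with }|x^*|\le n^2.\tag{2}$$

The identity map satisfies (2) for $j=0$. Let $a_i$ be an affine minorant of $\psi_i$ that is exact at $0$, let $\chi_i=\psi_i-a_i$, and define

$$\tilde\chi_i(x)=\min_{\sigma\ge1}\{\sigma\chi_i(x/\sigma)+2(\sigma-1)\},\qquad\varphi(x)=\sum_i(a_i+\tilde\chi_i)(x)+n^{10}(|x|-2n^2)_+.$$

The last term is assigned to the root.

**Lemma 1.** Under (2), each $\tilde\chi_i$ is convex and $4$-Lipschitz, $\sum_ia_i$ is $1$-Lipschitz, and $\varphi$ has minimum $\psi^*$, with or without its last term. For $0<e\le1$,

$$\varphi(x)\le\psi^*+e\ \Longrightarrow\ \psi\big(x/(1+e)\big)\le\psi^*+2e,\qquad\varphi((1+e)x^*)\le\psi^*+2Le.$$

*Proof.* On $\mathbb B$ we have $\sum_ia_i\le\psi\le\psi(0)+1$. Hence $\sum_ia_i$ has slope at most $1$, and $0\le\chi_i\le2$ on $\mathbb B$. As a partial minimum of a perspective function, $\tilde\chi_i$ is convex. The choice $\sigma=\max\{1,|x|\}$ gives $0\le\tilde\chi_i\le4|x|$, so it is $4$-Lipschitz.

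Let $\varphi_0$ be $\varphi$ without its last term. Let $\sigma_i$ attain the minimum defining $\tilde\chi_i(x)$, and let $\sigma\ge\max_i\sigma_i$. Since $\chi_i(0)=0$, the quantity $\sigma\chi_i(x/\sigma)$ is nonincreasing in $\sigma$. Thus

$$0\le\sigma(\psi(x/\sigma)-\psi^*)\le\varphi_0(x)-\psi^*-2\sum_i(\sigma_i-1)+(\sigma-1).$$

Taking $\sigma=\max_i\sigma_i$ gives $\max_i\sigma_i-1\le\varphi_0(x)-\psi^*$. So $\varphi\ge\varphi_0\ge\psi^*$, with equality at $x^*$, and taking $\sigma=1+e$ proves the implication. The final inequality follows by using $\sigma=1+e$ in each $\tilde\chi_i$. ∎

**Smoothing.** Within an epoch, the agents share a center $\mu$, an invertible matrix $A$ and a scalar $t>0$. Define

$$h(x)=t(\varphi(\mu+Ax)-\psi^*),\qquad G(m,\Sigma)=\mathbb Eh(m+\Sigma^{1/2}g),\qquad T_k=\nabla_m^kG.$$

The unknown constant $\psi^*$ cancels in everything that is computed. The heat equation gives $\partial_\Sigma T_k[Y]=\frac12T_{k+2}[Y]$. The function $F(m,B)=\mathbb Eh(m+Bg)$ is jointly convex, with $\nabla_BF=T_2B$.

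Since $h$ is convex and coercive, $T_2\succ0$ and $G(\cdot,I+Y)$ has a unique minimizer $m(Y)$. Let $\Psi(Y)$ be the minimum value and $K(Y)$ the Hessian $T_2$ there. All three are smooth in $Y$, and

$$B\mapsto\Psi(BB^T-I)\text{ is convex, with gradient }K(BB^T-I)B.\tag{3}$$

Put $H=K(0)$, $W_\pm=\exp(\mp p(H-I))$ and $W=W_++W_-$. The method maintains

$$m(0)=0,\qquad P(H):=\operatorname{tr}W\le6N.\tag{4}$$

In particular, $\|H-I\|_\infty\le1/10$.

**The algorithm.** An epoch starts from $\mu=0$, $A=n^{10}I$ and $t=N/(n^{20}\mathbb E|g|)$, and centers $\mu$ by $O(\ell)$ unit gradient steps on $G(\cdot,I)$. It then repeats the following *phase* until $t\ge16N$.

1. Find $c$ with $\eta/2\le c\|W\|_2\le\eta$. Write $V_\pm=cW_\pm$, $V=V_+-V_-$ and $U=V_++V_-$. These matrices are never transmitted. The root draws independent standard Gaussian vectors $\omega_a^\pm$, $1\le a\le r$. The network computes and broadcasts $\xi_a^\pm=V_\pm^{1/2}\omega_a^\pm$. Every agent forms
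$$R_\pm=\frac1r\sum_a\xi_a^\pm(\xi_a^\pm)^T,\qquad\hat V=R_+-R_-.$$

2. For $k=1,\dots,r$, obtain $\hat m_k$ by $O(\ell)$ unit gradient steps on $G(\cdot,I+\frac kr\hat V)$. Start from $0$ if $k=1$, and otherwise from $(k/k')\hat m_{k'}$, where $k'=\lceil k/2\rceil$. All $k$ with the same $\lceil\log_2k\rceil$ are processed together.

3. Let $\lambda=k/r$ for the first $k$ that satisfies
$$G(\hat m_k,I+\lambda\hat V)-G(0,I)-\tfrac\lambda2\langle H,\hat V\rangle\ge\eta^2.\tag{5}$$
If there is none, take $k=r$ and $\lambda=1$.

4. Replace $(\mu,A,t)$ by $(\mu+A\hat m_k,\ A(I+\lambda\hat V)^{1/2},\ (1+\theta)t)$.

At the end of the epoch, put $e=4N/t$ and replace $\mathcal A$ by $x\mapsto\mathcal A\big((\mu+Ax/2)/(1+e)\big)$. After $\lceil\log_2(1/\varepsilon)\rceil$ epochs, output $\mathcal A(0)$.

**Remark 1.** Like the ADMM penalty, the matrix $(tAA^T)^{-1}$ sets the curvature scale of the method. Here it tunes itself: the Gaussian expands where $H$ is small and contracts where $H$ is large.

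**Remark 2.** The intended update has $\|V\|_2\le\eta$, whereas $\|\hat V-V\|_2$ can be of order $N^{1/4}$, up to logarithms. The intended and the transmitted Gaussians are then almost mutually singular, so local Hessian stability alone cannot justify step 1.

## 3. CONVERGENCE RATE ANALYSIS

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\varepsilon<1/2$. With probability at least $1-1/n$, all agents output the same $x\in\mathbb B$ with $f(x)-\min_{\mathbb B}f\le\varepsilon$. The method uses

$$\tilde O\Big(\Big(D\sqrt N+\frac{N^2}b\Big)\log\frac1\varepsilon\Big)$$

rounds, $\tilde O(N^2\log(1/\varepsilon))$ bits per link, and $n^{O(1)}$ oracle calls.

Lemmas 2–5 analyze one phase. They assume (4) and that $h$ has a polynomial Lipschitz constant. The latter is verified in the proof of the theorem, where finite precision is also treated.

Call $(m,\Sigma)$ *regular* if $\|\Sigma-I\|_\infty$ and $\|T_2-I\|_\infty$ are at most $1/2$. Call it *central* if both are at most $1/4$.

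**Lemma 2.** At a regular point, for unit vectors $u,v$ and symmetric $Y$,

$$\|T_{k+2}[u,v]\|_2\lesssim1\quad(1\le k\le4),\tag{6}$$

$$\|T_4[Y]\|_4\lesssim\|Y\|_{4/3},\qquad\|T_3[u]\|_4\lesssim1.\tag{7}$$

There is $\delta\in(0,1)$ with $1/\delta\lesssim1$ such that every point within distance $\delta$ of a central point is regular, the distance being $|m-m'|+\|\Sigma-\Sigma'\|_2$.

*Proof.* By mollification we may take $h$ smooth. Put $w=\partial_u^2h(m+\Sigma^{1/2}g)$, so that $w\ge0$ and $\mathbb Ew\le2$. For a $k$-tensor $Z$ of unit norm, Gaussian integration by parts gives $T_{k+2}[u,u,Z]=\mathbb E[wq(g)]$, where $q$ is a polynomial of degree $k$ with $\mathbb Eq^2+\mathbb E|\nabla q|^2=O(1)$.

Such a polynomial satisfies $\Pr(|q|>s)\le Ce^{-s^{2/k}/C}$ [16]. Let $\zeta=(|q|-\ell^3)_+$. The expectations of $\zeta^2$ and $|\nabla\zeta|$ are then $n^{-\omega(1)}$. One more integration by parts gives $\mathbb E[w\zeta]\le1$, because $\partial_uh$ is polynomially bounded. Hence $|\mathbb E[wq]|\le2\ell^3+1$, and polarization proves (6).

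By (6), $Y\mapsto T_4[Y]$ has norm $O^*(1)$ from the Schatten class $S_1$ to $S_2$. It is self-adjoint, so the same holds from $S_2$ to $S_\infty$. Riesz–Thorin interpolation for Schatten classes [17] gives the same bound from $S_{4/3}$ to $S_4$.

Next, $s\mapsto F(m\pm su,\Sigma^{1/2}+\frac s2Y\Sigma^{-1/2})$ is convex. Its second derivative at zero is

$$T_2[u,u]\pm T_3[u,Y]+\tfrac14T_4[Y,Y]+\tfrac14\langle T_2,Y\Sigma^{-1}Y\rangle\ge0.$$

Thus $T_3[u,Y]=O^*(1)$ when $\|Y\|_{4/3}=1$, which completes (7).

Finally, along a regular path, (6) gives $\|\dot T_2\|_\infty\lesssim|\dot m|+\|\dot\Sigma\|_2$. This proves the last claim. ∎

We take $c_0$ so large that all quantities of size $O^*(\eta)$ below are much smaller than $\delta$. Two consequences will be used repeatedly:

- If $|T_1|<\delta/4$ at a central point, then the minimizer in $m$ is within $2|T_1|$ of it.
- Within distance $\delta$ of a central minimizer, a unit gradient step at least halves the distance to it.

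We first follow the exact direction $V$. Put $B_\lambda=(I+\lambda V)^{1/2}$ and

$$J(\lambda)=\Psi(\lambda V)-\Psi(0)-\langle H,B_\lambda-I\rangle.$$

By (3), $J\ge0$. Let $\lambda_1\le1$ be maximal such that $J\le2\eta^2$ on $[0,\lambda_1]$.

**Lemma 3.** For $0\le\lambda\le\lambda_1$,

$$\|K(\lambda V)-H\|_4\lesssim\eta,\qquad|J'(\lambda)|\lesssim N^{1/4}\eta^2.$$

If $0<\lambda\le\lambda'\le\min\{2\lambda,\lambda_1\}$, then $|m(\lambda'V)-\frac{\lambda'}\lambda m(\lambda V)|\le11\eta$.

*Proof.* Write $K=K(\lambda V)$, and suppose for now that $\|K-I\|_\infty\le1/4$. Take any matrix $\Delta$ with $\|\Delta\|_{4/3}=\eta$. Replacing $B_\lambda$ by $B_\lambda+\Delta$ changes the covariance by at most $3\eta$ in this norm. Taylor's formula and (7) give

$$F(m(\lambda V),B_\lambda+\Delta)\le\Psi(\lambda V)+\langle KB_\lambda,\Delta\rangle+O^*(\eta^2).$$

By (3) at $B=I$, the left side is at least $\Psi(\lambda V)-J(\lambda)+\langle H,\Delta\rangle$. Duality yields $\|KB_\lambda-H\|_4\lesssim\eta$, and hence $\|K-H\|_4\lesssim\eta$. In particular $\|K-I\|_\infty\le1/5$, so by continuity the supposition holds on all of $[0,\lambda_1]$. The bound on $J'=\langle KB_\lambda-H,B_\lambda'\rangle$ follows from $\|B_\lambda'\|_{4/3}\le N^{1/4}\eta$.

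For the last claim, put $\alpha=\lambda/\lambda'$, $\bar m=\alpha m(\lambda'V)$ and $\bar B=(1-\alpha)I+\alpha B_{\lambda'}$. Then $\|\bar B-B_\lambda\|_1\le\eta^2$. Convexity and $0\le J\le2\eta^2$ give

$$F(\bar m,\bar B)\le\Psi(0)+\langle H,\bar B-I\rangle+2\eta^2\le\Psi(\lambda V)+4\eta^2.$$

The last bound holds along the whole segment from $(m(\lambda V),B_\lambda)$ to $(\bar m,\bar B)$. Choose $(m,B)$ on it with $|m-m(\lambda V)|=d:=\min\{|\bar m-m(\lambda V)|,\delta\}$. The point $(m,B_\lambda^2)$ is regular, so

$$F(m,B)\ge F(m,B_\lambda)-3\eta^2\ge\Psi(\lambda V)+d^2/4-3\eta^2.$$

Thus $d^2\le28\eta^2<\delta^2$. Dividing $d$ by $\alpha\ge1/2$ finishes the proof. ∎

We now replace $V$ by $\hat V$. Realize $\xi_a^\pm$ as the values at time $1$ of independent Brownian motions $\xi_a^\pm(s)$ with covariances $V_\pm$, and define $R_\pm(s)$ accordingly.

For an $N\times r$ standard Gaussian matrix $\Omega$, Chevet's inequality gives $\mathbb E\|M\Omega\|_\infty=O(\|M\|_2+\sqrt r\|M\|_\infty)$ [18]. Also $\operatorname{tr}V_\pm\le\sqrt N\eta$. Gaussian concentration and Lévy's maximal inequality therefore give, with high probability,

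$$\sup_{s\le1}\|R_\pm(s)\|_\infty\lesssim\eta,\qquad\sup_{s\le1}\operatorname{tr}R_\pm(s)<\sqrt N.\tag{8}$$

**Lemma 4.** Fix $\lambda\in[0,1]$ and $Y$ before sampling, with $\|Y\|_\infty$ and $\|K(Y)-I\|_\infty$ at most $1/5$. Put $\Xi=\lambda(\hat V-V)$. With high probability,

$$|\Psi(Y+\Xi)-\Psi(Y)|+|m(Y+\Xi)-m(Y)|+\|K(Y+\Xi)-K(Y)\|_4\lesssim\eta^3.$$

*Proof.* Keep $m=m(Y)$ fixed and follow the martingale

$$\Sigma(s)=I+Y+\lambda(R_+(s)-R_-(s)-sV).$$

Stop when $(m,\Sigma(s))$ leaves the regular set or a trace in (8) reaches $\sqrt N$. For $j=0,1,2$, Itô's formula and the heat equation give

$$dT_j=\frac\lambda r\sum_{a,\pm}\pm T_{j+2}[\xi_a^\pm,d\xi_a^\pm]+\frac{\lambda^2}{2r^2}\sum_{a,\pm}T_{j+4}[\xi_a^\pm,\xi_a^\pm,V_\pm]\,ds.$$

Before stopping, $r^{-2}\sum_{a,\pm}|\xi_a^\pm|^2\le2\sqrt N/r\le2\eta^6$. By (6), the drift has Frobenius norm $O^*(\eta^6)$.

To bound the quadratic variations, let $(v_l,e_l)$ be the eigenpairs of $V_+$ or $V_-$, and let $u$ be a unit vector. For $j=0$ we have $\sum_lv_lT_2[u,e_l]^2\lesssim1$. For $j=1$, (7) gives

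$$\sum_lv_l|T_3[u,e_l]|^2\le\|V_\pm\|_2\|T_3[u]\|_4^2\lesssim1.$$

For $j=2$, let $Z$ be symmetric with eigenpairs $(z_k,w_k)$. Then

$$\Big\langle Z,\sum_lv_lT_4[u,e_l]^2\Big\rangle=\sum_{l,k}v_lz_k|T_4[u,e_l,w_k]|^2.$$

The nonnegative array $|T_4[u,e_l,w_k]|^2$ has row sums $\|T_4[u,e_l]\|_2^2$ and column sums $\|T_4[u,w_k]\|_2^2$. Both are $O^*(1)$ by (6), so its operator norm is $O^*(1)$. Hence $\|\sum_lv_lT_4[u,e_l]^2\|_2\lesssim1$.

Embed a vector $x$ as the symmetric matrix $\left(\begin{smallmatrix}0&x^T\\x&0\end{smallmatrix}\right)$. Each of the three martingale parts then has the form $dM=\sum_iX_i\,d\beta_i$, with independent scalar Brownian motions $\beta_i$ and $\|\sum_iX_i^2\|_2\le\kappa=O^*(\eta^6)$.

The process $y=\operatorname{tr}M^4$ has drift at most $6\operatorname{tr}(M^2\sum_iX_i^2)\le6\kappa y^{1/2}$. Its quadratic variation grows at rate $16\sum_i(\operatorname{tr}M^3X_i)^2\le16\kappa y^{3/2}$. To reach $y=z^2$ by time $1$, where $z\ge12\kappa$, its martingale part must reach $z^2/2$ with quadratic variation at most $16\kappa z^3$. By the exponential martingale inequality, this has probability at most $e^{-z/(128\kappa)}$.

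Thus, with high probability, $T_0$, $T_1$ and $T_2$ change by $O^*(\eta^3)$, the last in $\|\cdot\|_4$. Together with (8), this rules out stopping and makes the endpoint central. Minimizing again in $m$ moves it by $O^*(\eta^3)$. That changes the value by $O^*(\eta^6)$ and, by (7), the Hessian by $O^*(\eta^3)$ in $\|\cdot\|_4$. ∎

**Lemma 5.** With high probability, a phase preserves (4).

*Proof.* Apply Lemma 4 with $Y=0$ and $Y=\lambda V$ for every grid value $\lambda\le\lambda_1$. These choices do not depend on the samples.

Let $e_l$ be an eigenbasis of $H$, with $Ue_l=u_le_l$. In this basis the diagonal entries of $R_\pm$ are those of $V_\pm$ multiplied by independent variables $\chi_r^2/r$. Hence, with high probability,

$$|(R_\pm-V_\pm)_{ll}|\lesssim u_l/\sqrt r,\qquad|\langle H,\hat V-V\rangle|\lesssim\eta/\sqrt r.$$

Since $|R_\pm e_l|^2\le\|R_\pm\|_\infty(R_\pm)_{ll}$, we obtain $|\hat Ve_l|^2\lesssim\eta u_l$. Using $\sum_lu_l^2\le\eta^2$ and the general inequality $\|M\|_{4/3}^{4/3}\le\sum_l|Me_l|^{4/3}$, we find

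$$\operatorname{tr}U\hat V^2\lesssim\eta^3,\qquad\|\hat VV\|_{4/3}\lesssim\eta^2,\qquad\operatorname{tr}VH\hat V=\operatorname{tr}HV^2+O^*(\eta^3).\tag{9}$$

*Steps 2 and 3.* By (6), $|T_1(0,I+V/r)|\lesssim\|V\|_1/r$, so $|m(V/r)|\lesssim\eta$. Lemmas 3 and 4 now show, by induction on $k\le r\lambda_1$, that each descent starts within $O^*(\eta)$ of the central minimizer $m(\frac kr\hat V)$. It therefore converges to that minimizer.

For these $k$, the left side of (5) equals

$$J(\lambda)+\langle H,B_\lambda-I-\lambda V/2\rangle+O^*(\eta^3),$$

and the middle term lies in $[-\eta^2/6,0]$. If $\lambda_1<1$, then $J(\lambda_1)=2\eta^2$. The bound on $J'$ shows that the largest multiple of $1/r$ not exceeding $\lambda_1$ has $J\ge3\eta^2/2$, so it is positive and satisfies (5). In all cases the selected step obeys

$$\lambda\le\lambda_1,\qquad\text{and either }\lambda=1\text{ or }J(\lambda)\ge\eta^2/2.\tag{10}$$

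The descents for larger $k$ have no effect.

*First-order change.* Put $C=(I+\lambda\hat V)^{1/2}=I+S$ and $\hat K=K(\lambda\hat V)=H+E$. By Lemmas 3 and 4, $\|E\|_4\lesssim\eta$. The next value of $H$ is $(1+\theta)H^+$, where $H^+=C\hat KC$ and $\|H^+-H\|_\infty\lesssim\eta$.

Since $S=\lambda(C+I)^{-1}\hat V$, (9) gives $\operatorname{tr}US^2\lesssim\eta^3$ and $\|CVC-V\|_{4/3}\lesssim\eta^2$. Also $2S=\lambda\hat V-S^2$, and $V$ commutes with $H$. Therefore

$$\begin{aligned}\langle V,H^+-\hat K\rangle&=2\operatorname{tr}VHS+\operatorname{tr}VSHS+\langle CVC-V,E\rangle\\&=\lambda\operatorname{tr}HV^2+O^*(\eta^3).\end{aligned}\tag{11}$$

Let $V'=C^{-1}VC^{-1}$. The factor $C(I-\lambda V')^{1/2}$ has covariance $I+\Xi$. Apply (3) at $C$, and use $\sqrt{1+x}\ge1+x/2-x^2/7$ for small $|x|$:

$$\Psi(\Xi)\ge\Psi(\lambda\hat V)-\tfrac\lambda2\langle\hat K,V\rangle-\tfrac{\lambda^2}7\operatorname{tr}H^+V'^2.$$

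Here $\operatorname{tr}H^+V'^2=\operatorname{tr}HV^2+O^*(\eta^3)$. Lemma 4, at $Y=\lambda V$ and at $Y=0$, gives

$$\Psi(\lambda\hat V)-\Psi(\Xi)\ge J(\lambda)+\tfrac\lambda2\langle H,V\rangle-\tfrac{\lambda^2}7\operatorname{tr}HV^2-O^*(\eta^3).$$

Combining these two inequalities with (11) yields

$$\langle V,H^+-H\rangle\ge\tfrac2\lambda\big(J(\lambda)-O^*(\eta^3)\big)+\tfrac{3\lambda}7\operatorname{tr}HV^2.$$

In both cases of (10), it follows that

$$\langle V,H^+-H\rangle\ge\tfrac13\|V\|_2^2-O^*(\eta^3).\tag{12}$$

*Second-order change.* The total change of $H$ is

$$\Delta=SH+HS+SHS+CEC+\theta H^+.$$

Multiplied on the right by $U^{1/2}$, each term has Frobenius norm $O^*(\eta^{3/2})$. For the first three, use $\operatorname{tr}US^2\lesssim\eta^3$ and $HU=UH$. For the fourth, use $\|E\|_4\|U^{1/2}\|_4\lesssim\eta^{3/2}$. For the last, use $\operatorname{tr}U\le\sqrt N\eta$. Thus $\operatorname{tr}U\Delta^2\lesssim\eta^3$. Moreover, $\theta\langle V,H^+\rangle=O^*(\eta^3)$ and $p\|\Delta\|_\infty\le1/2$.

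The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}e^Xe^Y$ [18] and (12) give

$$c\big(P(H+\Delta)-P(H)\big)\le-p\langle V,\Delta\rangle+p^2\operatorname{tr}U\Delta^2\le-\tfrac p3\|V\|_2^2+O^*(\eta^3).$$

Now $\|V\|_2^2=c^2(\|W\|_2^2-4N)$. If $\|W\|_2^2\ge8N$, this is at least $\eta^2/8$, and $P$ decreases. Otherwise $P(H)\le3N$, and $P(H+\Delta)\le e^{1/2}P(H)\le6N$. ∎

*Proof of Theorem 1.*

*Start of an epoch.* By Lemma 1, the initial $h$ is the sum of $N|x|/\mathbb E|g|$, a constant, an $O(n^{-9})$-Lipschitz function, and a function bounded by $O(n^{-7})$. The first summand has smoothed gradient $0$ and smoothed Hessian $I$ at the origin. Hence the initial centering establishes (4).

Whenever (4) holds, averaging the tangent inequality of $h$ at $g$ gives

$$\mathbb Eh(g)\le\min h+\mathbb E\langle\nabla h(g),g\rangle=\operatorname{tr}H\le2N.\tag{13}$$

We have $\varphi(x)-\psi^*\ge n^{10}(|x|-2n^2)_+$, and both $t$ and $1/t$ are polynomially bounded. So (13) bounds $\|A\|_\infty$, and hence the Lipschitz constant of $h$, by a fixed polynomial. Lemma 5 therefore applies inductively. The epoch has $O(\ell/\theta)=\tilde O(\sqrt N)$ phases.

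*End of an epoch.* Every $x$ with $|x|\le\sqrt{2/\pi}$ equals $\mathbb E[g(1+a\operatorname{sign}\langle u,g\rangle)]$ for a unit vector $u$ and some $a\in[0,1]$. Jensen's inequality and (13) give $h(x)\le4N$. By Lemma 1, $\psi-\psi^*\le2e\le1/2$ at $(\mu+Ax/2)/(1+e)$ for all $x\in\mathbb B$. This is the first part of (2) for the next epoch.

For $|y|\ge\delta$ and $u=y/|y|$, averaging the tangent inequality at $\delta u+g$ gives

$$h(y)\ge\langle T_1(\delta u,I),y-\delta u\rangle-\operatorname{tr}T_2(\delta u,I)\ge\tfrac\delta2(|y|-\delta)-\tfrac32N.$$

At $y=A^{-1}((1+e)x^*-\mu)$, Lemma 1 gives $h(y)\le8NL$. So $|y|\lesssim NL$, and the minimizer $2y$ of the next epoch has length at most $n^2$.

Thus (2) persists, and the output has error at most $\varepsilon$. There are $O(n^3)$ triples of an epoch, a phase and a grid value, so a union bound gives the stated probability.

*Communication.* Values, gradients and Hessian–vector products of $G$ are sums over the agents. Since $\|p(H-I)\|_\infty\le\log(6N)$, Taylor polynomials of degree $O(\ell)$ apply $W_\pm$ and $W_\pm^{1/2}$ to inverse-polynomial accuracy. Averaging $|W\omega|^2$ over $O(\ell)$ separate Gaussian vectors finds $c$ with high probability.

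A phase therefore consists of $O(\ell^2)$ aggregations of $O(rN)$ numbers. It costs $\tilde O(N^{3/2})$ bits per link and $\tilde O(D+N^{3/2}/b)$ rounds. Multiplying by the number of phases gives both communication bounds.

*Oracle calls and precision.* The minimum defining $\tilde\chi_i(x)$ has $\sigma\le1+2|x|$, and rounding $\sigma$ upward costs at most twice the rounding error. So a polynomial grid evaluates $\tilde\chi_i$ at points of polynomial length. The local values, gradients and Hessians are Gaussian averages of such values against polynomials of degree at most two. After the known affine part is removed, these have polynomial variance. Polynomially many samples therefore give any fixed inverse-polynomial accuracy with high probability.

Compute and transmit all numbers to accuracy $n^{-C}$. The root broadcasts the rounded vectors, so all agents keep identical states. In each phase, define $H$ and $V$ from the actual $A,t$ and the exact minimizer. The Taylor evaluations amplify errors at most polynomially, and the relevant descents contract them. For large $C$, Lemma 2 shows that all resulting errors are absorbed by the terms $O^*(\eta^3)$. The final centering error is absorbed by the gap between $1/2$ and $\sqrt{2/\pi}$. Errors do not accumulate, because each phase restores the bound on $P$ for the actual state and recenters it. ∎

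## 4. TUNING OF CONVERGENCE RATE

We now consider how the objective functions, the topology and the bandwidth affect the speed.

Suppose that the local functions are smooth and strongly convex as in [1], with a known smoothness constant, and that the minimizer lies in a known ball of radius $R$. After scaling, the output of Theorem 1 has squared distance at most $4\kappa_fR^2\varepsilon$ from the minimizer. The condition number thus enters only logarithmically.

The topology enters through $D$, and the two terms of Theorem 1 balance at $b=N^{3/2}/D$. The next result shows that more bandwidth is of little use.

**Theorem 2.** There is an absolute constant $c_1>0$ with the following property. Let $N$ be sufficiently large, $N\le Q\le e^{c_1N}$ and $\varepsilon\le N^{-16}$. On any network of diameter $D$, consider a randomized algorithm with unlimited messages and at most $Q$ oracle calls. If it solves (1) under Assumptions 2–3 to accuracy $\varepsilon$ with probability at least $2/3$, then it needs at least

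$$c_1D\sqrt{\frac N{\log Q}}\ \frac{\log(1/\varepsilon)}{\log N}$$

rounds.

*Proof.* Only two agents, numbered $1$ and $2$ and at distance $D$, have nonzero functions.

*One stage.* Put $\gamma=6\sqrt{(\log Q)/N}$ and $k=\lfloor1/(8\gamma)\rfloor$. Draw a uniformly random orthonormal family $u_1,\dots,u_k$. Write $x_s=\langle u_s,x\rangle$ and $x_0=1$. Define the walls

$$w_j(x)=\max\{\langle z,x\rangle+\gamma z_0:\ |z|^2+z_0^2\le1,\ |\langle z,u_s\rangle|\le\gamma\text{ for }1\le s\le j\}.$$

With $\nu(a)=\sqrt{1+a_+^2}-1$, piece $s\in\{1,\dots,k\}$ is the convex function

$$\nu\Big(\max\{x_{s-1}-x_s,\ 2\gamma w_k(x)\}-\frac1{4k}\Big).$$

Let $q_1$ and $q_2$ be $N^{-4}\sqrt{1+|x|^2}$ plus the odd and the even pieces, respectively. Let $y$ minimize $q_1+q_2$.

All pieces vanish at $\sum_su_s$. Comparison with this point gives $|y|\le\sqrt k$ and $y_{s-1}-y_s\le1/(2k)$, so $y_k\ge1/2$. Projection onto the span of the $u_s$ does not increase $w_k$, so $y$ lies in that span and $w_k(y)\le\gamma(k+1)\le1/4$.

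Within distance $1/4$ of $y$, the wall is therefore inactive and $q_i$ has a $3$-Lipschitz gradient. Let $\tau_i$ be the tangent of $q_i$ at $y$. Then $\tau_1+\tau_2$ is constant, and the curvature of the square-root term gives

$$q_i(x)-\tau_i(x)\ge N^{-6}|x-y|\qquad\text{for }|x-y|\ge1/8.\tag{14}$$

*Nesting.* Put $\varrho=N^{-8}$. Given functions $f_i'$ for the inner stages, starting from zero, use an independent stage to define

$$f_i(x)=\max\Big\{q_i(x),\ \tau_i(x)+\varrho^2\big(2N+f_i'((x-y)/\varrho)\big)\Big\}.$$

Inductively, these functions are nonnegative, $N$-Lipschitz and at most $1$ at the origin, and their sum has a minimizer of length at most $\sqrt N$. Indeed, the first branch is strictly larger for $|x-y|\ge1/8$, by (14). The second is larger for $|x-y|\le\varrho\sqrt N$, by the gradient bound. For the sums $f$ and $f'$ it follows that

$$f(x)-\min f\ge\varrho^2\big(f'((x-y)/\varrho)-\min f'\big).$$

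Use $\Lambda=\lfloor\log(1/\varepsilon)/(16\log N)\rfloor$ stages, rescale the ball of radius $\sqrt N$ to $\mathbb B$, and divide by $4N^{3/2}$. Assumption 2 then holds. By (14), a point at distance more than $1/4$ from $y$ in the coordinates of the innermost stage has error greater than $N^{-16\Lambda}\ge\varepsilon$.

*What a query reveals.* Let $j<k$, and suppose that agent $i$ does not own piece $j+1$. Obtain $q_i^{[j]}$ from $q_i$ by replacing $w_k$ with $w_j$ and deleting the first entry of the maximum in pieces $s>j$. This function depends only on $u_1,\dots,u_j$. Let $x^\perp$ be the component of $x$ orthogonal to these vectors, and suppose that

$$|x_s|<\gamma\sqrt{|x^\perp|^2+\gamma^2}\qquad\text{for all }s>j.\tag{15}$$

In the maximizer defining $w_j(x)$, the pair $(z^\perp,z_0)$ is parallel to $(x^\perp,\gamma)$. By (15) it satisfies the remaining constraints. Hence $w_k(x)=w_j(x)\ge\sqrt{|x^\perp|^2+\gamma^2}$, and the deleted entries are inactive. Also $|x-y|>1/4$, since otherwise $1/4\le x_k<\gamma(\sqrt k+1)$, which fails for small $c_1$. As (15) is an open condition, $f_i=q_i^{[j]}$ near $x$.

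*Simulation.* Treat the stages from the outside in, giving each $k-1$ blocks of $D$ rounds and revealing all earlier stages for free. A query then reduces to a query in the current stage. In block $s$, answer the owner of piece $s$ using $q_i^{[s]}$, and the other agent using $q_i^{[s-1]}$.

Neither agent can use the other's new answers within the same block. Thus a query answered with $q_i^{[j]}$ depends on the current stage only through $u_1,\dots,u_j$. Conditionally on these, spherical concentration shows that it violates (15) with probability at most $2ke^{-N\gamma^2/4}=2kQ^{-9}$.

Treat the output as one more query, in the innermost stage with $j=k-1$. With probability greater than $1/2$, the simulated and true executions agree and the output has error above $\varepsilon$. More than $\Lambda(k-1)D$ rounds are therefore necessary. ∎

Let $L$ and $\log(1/\varepsilon)$ be polynomial in $N$, with $\varepsilon\le N^{-16}$. For methods with polynomially many oracle calls, Theorems 1 and 2 determine the round complexity as $\tilde\Theta(D\sqrt N\log(1/\varepsilon))$ on every network and for every $b\ge N^{3/2}/D$.

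For smaller $b$, optimality would require a quadratic lower bound on the number of bits, which is not proved here. The hidden logarithmic factors and the local sampling costs are large, and no simulations are reported. Reducing these costs is the main step toward a practical method.
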